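# The Last Mistake in Adaptive Martingale Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive martingale booster of Long and Servedio [LS08] is explained by picturing each example as a biased random walk. Its error tends to zero whenever the advantages satisfy $\sum\gamma_t^2=\infty$. A true random walk would then be on the wrong side of the origin only finitely often. We ask whether the same holds for the examples, and find that it need not.

For regularly decaying advantages, the worst-case probability of a mistake at some stage $t\ge T$ is $\Theta(\min\{1,\sum_{t\ge T}\gamma_t\epsilon_t\})$, where $\epsilon_t$ is the worst-case error at stage $t$. In particular, if $\gamma_t=a/\sqrt{t+1}$ for large $t$, the predictions must converge when $a>1$, while for $a\le1$ almost every example can be misclassified infinitely often. We prove the corresponding criterion for AdaBoost with no regularity assumption.

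We also determine the cost of freezing extreme nodes after training instead of during it. This can raise the error from nearly 0 to nearly 1, even though every frozen node is almost pure. Finally, one extra bit per node restores convergence whenever $\sum\gamma_t^2=\infty$.

## 1 Introduction

A boosting algorithm produces a sequence of classifiers, and its analysis usually bounds the error of each one separately. Such bounds do not say whether the same examples are misclassified from one stage to the next. This matters if we want the prediction on an example to stop changing, or if we want to stop evaluating the classifier once it looks confident. We discuss these two issues and then state our results.

**Convergence on individual examples.** Martingale boosting [LS05, LS08] builds a branching program whose nodes are locations on the line. At stage $t$ an example takes a step of size about $\gamma_t$, the current advantage, and randomized rounding merges nearby locations. Write $V_t=\sum_{s<t}\gamma_s^2$. The error at stage $t$ is at most $e^{-V_t/8}$ [LS08].

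If no nodes were merged, each step would be biased in the right direction given the whole history, and $V_t\to\infty$ would imply that almost every example makes a last mistake. After merging, the step is biased only given the current node. A footnote in [LS08] points out that this weaker property is enough for concentration at a fixed stage. What does it imply about the whole trajectory?

Consider advantages $\gamma_t=a/\sqrt{t+1}$, the rate of decay that motivates [LS08]. The random walk picture predicts a last mistake for every $a>0$. The Borel–Cantelli lemma and the bound of [LS08] guarantee one for $a>\sqrt8$. Even with the best possible single-stage bound, that argument needs $a>\sqrt2$. We show that the true threshold is $a=1$.

**Freezing.** To save nodes, [LS08] freezes those far from the origin and trains later stages on the remaining examples. It is tempting to train once and choose the freezing threshold afterwards. For a true random walk the two procedures would have the same error.

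**Our contributions.** We show that in both problems the weaker martingale property costs a factor of order $1/\gamma$.

1. For the booster of [LS08] with regularly decaying advantages, almost every example is guaranteed to make a last mistake if and only if
$$\sum_t\gamma_t\,\frac{e^{-V_t/2}}{\sqrt{1+V_t}}<\infty .$$
The tail of this series gives the worst-case probability of a late mistake, up to constant factors (Theorem 3).
2. Suppose the advantage is a constant $\gamma$, and let $r=(1-\gamma)/(1+\gamma)$. Freezing at distance $b$ steps during training errs with probability at most $r^b$. After training the worst case is asymptotically $\min\{1,r^b/(1-r)\}$, and this formula is exact once $b$ exceeds about $\ln(1/\gamma)/(2\gamma)$ (Theorem 6).
3. For AdaBoost, with any advantages in $(0,1/2]$ such that $V_t\to\infty$, the criterion is $\sum_t\gamma_t\prod_{s<t}\sqrt{1-\gamma_s^2}<\infty$ (Theorem 7).
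4. If each node is split in two, martingale boosting makes a last mistake whenever $V_t\to\infty$ (Theorem 8).

The lower bounds concern worst-case weak learners. They do not contradict [LS08], whose proofs use only single stages and union bounds.

**Related work.** Hayes [Hay05] calls a process with $\mathbf E[Y_t\mid Y_{t-1}]=Y_{t-1}$ a very-weak martingale. He shows that its consecutive pairs are distributed as those of a true martingale, and we use this idea throughout. It is known that weakened independence can preserve fixed-time bounds while destroying maximal inequalities; see [Nar18] for pairwise independent walks. Pointwise convergence of AdaBoost is studied in [BO12], for a fixed finite sample and an optimal weak learner.

Early stopping of ensembles has been studied both during training [SM05] and after it [WGY18]. The qualitative warning that separately calibrated exits need not be jointly valid appears, for example, in [HS26]. We know of no earlier sharp bounds for either of our two problems.

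**Our approach.** For the upper bounds, we bound the supremum of a potential function along a trajectory by its total variation. One step changes the potential by an $O(\gamma_t)$ fraction, which saves a factor $\gamma_t$ over the union bound.

For the lower bounds we start from a weak learner that errs independently at random, as in [Fre95]. We keep all its node and edge probabilities but change which examples it errs on. An example is given random deadlines, and a descending ceiling pushes it below the origin by each deadline. The other examples at each node make up the lost advantage. The bottleneck is the mass of a node near the origin, which is about $\gamma_t\epsilon_t$.

## 2 Preliminaries

There is a distribution $\mathcal D$ over examples and a target $c$ with values in $\{-1,1\}$. As in [LS08], we treat probabilities as exactly known. Advantages are measured as correlations, and $0<\gamma_t\le1/2$ throughout. We write $z_+=\max\{z,0\}$.

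**The booster.** Every example starts at location 0 on level 0. The node at location $\beta$ on level $t$ holds a hypothesis $h_{\beta,t}$ with values in $[-1,1]$. The advantage $\gamma_t$ is the least value of $\mathbf E[c(x)h_{\beta,t}(x)\mid\text{node},c(x)]$ over the nodes of level $t$ and the labels that reach them.

The example moves to $\beta+\gamma_th_{\beta,t}(x)$. This point is then rounded at random to an adjacent point of the grid $G_{t+1}=(\gamma_t/2)\mathbb Z$, so as to preserve its expectation. The prediction at stage $t$ is the sign of the location.

A *run* consists of $\mathcal D$, $c$ and the hypotheses at all nodes of the infinite program. The *margin* $X_t$ is $c(x)$ times the location of $x$ on level $t$. The *vote* $\omega_t$ is $c(x)$ times the value of the hypothesis that $x$ meets there. Since rounding is symmetric, $X_{t+1}$ is a random rounding of $X_t+\gamma_t\omega_t$. Thus
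$$\mathbf E[\omega_t\mid X_t]\ge\gamma_t,\qquad |X_{t+1}-X_t-\gamma_t\omega_t|\le\gamma_t/2. \tag{1}$$
Probabilities are over $x$ and the rounding.

**Definition 1** *For a run, let $L_T=\Pr[X_t\le0\text{ for some }t\ge T]$. The run* settles *if $L_T\to0$, that is, if there are almost surely only finitely many mistakes.*

**The Markov version.** Given a run, draw a label and then follow the Markov chain on nodes whose transition probabilities are those of examples with that label. By induction on the level, this chain gives every node and edge the same probability as the run does (cf. [Hay05]).

Given the node and the label, a step of the margin has mean at least $\gamma_t^2$ and size at most $3\gamma_t/2$. By Hoeffding's lemma, the conditional mean of $e^{-(X_{t+1}-X_t)/2}$ is at most $e^{-\gamma_t^2/2+9\gamma_t^2/32}\le e^{-\gamma_t^2/5}$. In the Markov version $e^{-X_t/2+V_t/5}$ is therefore a nonnegative supermartingale, and the maximal inequality gives
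$$\Pr\nolimits_{\rm Markov}[X_t\le0\text{ for some }t\ge T]\le e^{-V_T/5}. \tag{2}$$

**The reference walk.** We write $Z_t$ for the margin when the votes are independent signs with $\mathbf E[\omega_t]=\gamma_t$. It has mean $V_t$ and variance $O(V_t)$. Since $\gamma_t\in G_{t+1}$, we may obtain $Z_{t+1}$ by first rounding $Z_t$ to $G_{t+1}$ and then adding $\gamma_t\omega_t$.

## 3 When the booster settles

If $\gamma_t\ge t^{-2/5}$ for all large $t$, the errors are summable and every run settles. If $\gamma_t\le t^{-3/5}$ for all large $t$, then $V_t$ is bounded. We study the range in between.

**Definition 2** *A sequence of advantages is* regular *if $V_t\to\infty$ and, for all large $t$, we have $t^{-3/5}\le\gamma_t\le t^{-2/5}$ and $1\le\gamma_{t-1}/\gamma_t\le1+O(1/t)$.*

For such a sequence $V_t=O(t^{1/5})$. In this section and the next, constants may depend on the sequence but not on the run. Let
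$$\epsilon_t=e^{-V_t/2}/\sqrt{1+V_t}.$$

**Theorem 3** *Fix a regular sequence of advantages. Every run with these advantages has error $O(\epsilon_t)$ at stage $t$ and satisfies*
$$L_T=O\Big(\sum_{t\ge T}\gamma_t\epsilon_t\Big).$$
*Conversely, there is a run with Boolean hypotheses, and advantage exactly $\gamma_t$ at every node of level $t$, whose error at stage $t$ is $\Theta(\epsilon_t)$ and which has the following properties.*

*(a) If $\sum\gamma_t\epsilon_t<\infty$, then $L_T=\Omega(\sum_{t\ge T}\gamma_t\epsilon_t)$.*

*(b) If $\sum\gamma_t\epsilon_t=\infty$, then almost surely $X_t<0$ for infinitely many $t$.*

For $\gamma_t=a/\sqrt{t+1}$ we have $\epsilon_t=\Theta(t^{-a^2/2}/\sqrt{\ln t})$, so the series converges exactly when $a>1$. In that case the worst $L_T$ is $\Theta(\sqrt T\,\epsilon_T)$.

The proof uses two estimates, which we prove in Section 4. Let $g(z)=\ln(1+e^{-2z})$. This function is convex and decreasing. It satisfies $|g'|\le2g$, and each higher derivative is $O(g)$.

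**Lemma 4** *In every run with regular advantages, $\mathbf E[g(X_t)]=O(\epsilon_t)$.*

**Lemma 5** *For regular advantages there are $k\in(0,1)$ and $t_1$ such that $\Pr[Z_t=\beta]\ge k\gamma_t\epsilon_t$ for all $t\ge t_1$ and all $\beta\in G_t\cap[-1,2V_t]$.*

**Proof of Theorem 3:** A mistake at stage $t$ means $g(X_t)\ge\ln2$, so Lemma 4 bounds the error. By (1) we have $|g(X_{t+1})-g(X_t)|=O(\gamma_t)\,g(X_t)$. Hence
$$L_T\ln2\le\mathbf E\Big[\sup_{t\ge T}g(X_t)\Big]\le\mathbf E[g(X_T)]+\sum_{t\ge T}\mathbf E|g(X_{t+1})-g(X_t)|=O\Big(\epsilon_T+\sum_{t\ge T}\gamma_t\epsilon_t\Big).$$
While $V_t$ grows from $V_T$ to $V_T+1$, we have $\epsilon_t=\Omega(\epsilon_T)$, and these $\gamma_t$ sum to at least 1. So the series absorbs the term $\epsilon_T$.

*The construction.* Take $t_1$ large enough that $\gamma_t$ is nonincreasing from $t_1$ on. An example consists of the following independent coordinates:

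- a uniformly random label;
- variables $U_0,U_1,\dots$, uniform on $[0,1]$;
- bits $I_\tau$ for $\tau>t_1$, with $\Pr[I_\tau=1]=a_\tau=k\gamma_\tau\epsilon_\tau/20$.

We think of $\tau$ as a deadline when $I_\tau=1$. Its ceiling is
$$y_\tau(t)=\frac12\sum_{s=t}^{\tau-1}\gamma_s\qquad(t\le\tau).$$
Let $\sigma(\tau)$ be the least $t\ge t_1$ with $y_\tau(t)\le2V_t$. Then $\sigma(\tau)\le\tau$. The function $\sigma$ is nondecreasing, and it tends to infinity because $\sum\gamma_t=\infty$.

An example with margin $\beta$ on level $t$ is *forced* if there is a $\tau$ with
$$I_\tau=1,\qquad \sigma(\tau)\le t<\tau,\qquad y_\tau(t)-2\gamma_t\le\beta<y_\tau(t). \tag{3}$$
Forced examples get the vote $-1$. Any other example gets $-1$ if $U_t$ is below a threshold, and $+1$ otherwise. The threshold depends on $(\beta,t)$ and is chosen so that
$$\Pr[\omega_t=-1\mid X_t=\beta]=(1-\gamma_t)/2. \tag{4}$$
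The vote depends only on the example and its current node, so it defines a Boolean hypothesis at that node. The two labels are treated symmetrically, so (4) gives advantage exactly $\gamma_t$ for each.

We check by induction that the thresholds exist. If (4) holds on all earlier levels, then $X_t$ is distributed as $Z_t$. Condition (3) can hold only if $t\ge t_1$ and $\beta\in[-1,2V_t]$. Since $y_{\tau+1}(t)-y_\tau(t)=\gamma_\tau/2$, the deadlines $\tau>t$ with $y_\tau(t)\in(\beta,\beta+2\gamma_t]$ have $\sum\gamma_\tau\le5\gamma_t$. They also have $\epsilon_\tau\le\epsilon_t$. By Lemma 5,
$$\Pr[X_t=\beta\text{ and the example is forced}]\le k\gamma_t\epsilon_t/4\le\Pr[X_t=\beta]/4 .$$
As $1/4\le(1-\gamma_t)/2$ and $U_t$ is independent of everything used so far, (4) can be met. Thus $X_t$ is distributed as $Z_t$ for every $t$. Summing Lemma 5 over $\beta\in[-1,0)$ shows that the error is $\Omega(\epsilon_t)$.

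*Meeting the deadlines.* Let $E_\tau$ be the event that $X_t<y_\tau(t)$ at $t=\sigma(\tau)$. Suppose $E_\tau$ holds and $I_\tau=1$. The ceiling drops by $\gamma_t/2$ at stage $t$. An example within $2\gamma_t$ below it is forced, and by (1) drops by at least $\gamma_t/2$. An example further below rises by at most $3\gamma_t/2$. So the example stays below the ceiling, and $X_\tau<y_\tau(\tau)=0$.

For large $\tau$, the minimality of $\sigma=\sigma(\tau)$ gives $y_\tau(\sigma)\ge2V_\sigma-1$. By Chebyshev's inequality $\Pr[E_\tau]\to1$. Moreover $E_\tau$ depends only on the label, the $U_t$, the rounding randomness, and the bits $I_{\tau'}$ with $\tau'<\tau$.

In case (a), inclusion–exclusion gives, for large $T$,
$$L_T\ge\sum_{\tau\ge T}a_\tau\Pr[E_\tau]-\Big(\sum_{\tau\ge T}a_\tau\Big)^2\ge\frac12\sum_{\tau\ge T}a_\tau .$$

In case (b), Markov's inequality shows that $\sum_{\tau\le n}a_\tau\mathbf 1[E_\tau]\ge\frac12\sum_{\tau\le n}a_\tau$ with probability tending to 1. Hence $\sum a_\tau\mathbf 1[E_\tau]=\infty$ almost surely. Lévy's extension of the Borel–Cantelli lemma [Wil91] states that, almost surely, infinitely many events of an adapted sequence occur if their conditional probabilities given the past have infinite sum. Reveal everything except the bits first, and then reveal the bits in order. The event $E_\tau\cap\{I_\tau=1\}$ has conditional probability $a_\tau\mathbf 1[E_\tau]$, so infinitely many of these events occur. $\square$

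## 4 Estimates for the reference walk

The critical case of Theorem 3 needs estimates that are correct up to constant factors, so we must track the rounding. Its effect is small because consecutive grids nearly agree near the origin. Write $s_t=\gamma_{t-1}/\gamma_t$.

**Proof of Lemma 4:** We first reduce to the reference walk by a convex comparison, as in [Ben04]. Let $f$ be convex and nonincreasing, and let $\bar f$ be its piecewise linear interpolation on $G_{t+1}$. Then $\bar f$ is also convex and nonincreasing, so by (1),
$$\mathbf E[f(X_{t+1})\mid X_t=\beta]=\mathbf E[\bar f(\beta+\gamma_t\omega_t)\mid X_t=\beta]\le\frac{1+\gamma_t}2\bar f(\beta+\gamma_t)+\frac{1-\gamma_t}2\bar f(\beta-\gamma_t).$$
The right side is convex and nonincreasing in $\beta$, and equality holds for the reference walk. Iterating gives $\mathbf E[g(X_T)]\le\mathbf E[g(Z_T)]$.

We now use Lindeberg's replacement method. Let $N$ be standard normal and let $H(\beta,v)=\mathbf E[g(\beta+v+\sqrt vN)]$. Then $\partial_vH=H'+H''/2$, where primes denote derivatives in $\beta$. As with $g$, we have $|H'|\le2H$, and each higher derivative is $O(H)$.

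Put $u_t=\mathbf E[H(Z_t,V_T-V_t)]$. Then $u_T=\mathbf E[g(Z_T)]$, and for $T\ge1$,
$$u_0\le\frac{e^{-V_T/2}}{\sqrt{2\pi V_T}}\int_{-\infty}^\infty g(z)e^z\,dz=O(\epsilon_T).$$
It remains to show that $u_T=O(u_0)$. Any one stage changes $u_t$ by at most a constant factor, so we may assume $t$ is large.

The point $Z_t/s_t$ lies in $G_{t+1}$, so $Z_t$ is within $|Z_t|(s_t-1)$ of that grid. The rounding displacement therefore has mean zero and variance $O(\gamma_t|Z_t|/t)$. The step $\gamma_t\omega_t$ has mean $\gamma_t^2$ and second moment $\gamma_t^2$. Taylor's theorem and the equation for $H$ give
$$\mathbf E[H(Z_{t+1},V_T-V_{t+1})\mid Z_t]\le\big(1+O(\gamma_t^3+\gamma_t|Z_t|/t)\big)H(Z_t,V_T-V_t).$$
When $|Z_t|\le t^{0.3}$, the error term is $O(t^{-1.1})$. Otherwise the derivative bounds give
$$|Z_t|\,H(Z_t,V_T-V_t)\le|Z_t|\,e^{2|Z_t|+O(V_t)}u_0\le e^{4|Z_t|+O(V_t)-t^{0.3}}u_0 .$$
By Hoeffding's lemma $\mathbf E[e^{4|Z_t|}]\le2e^{O(V_t)}$. Thus
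$$u_{t+1}\le(1+O(t^{-1.1}))\,u_t+e^{O(t^{0.2})-t^{0.3}}u_0 ,$$
with constants independent of $T$. Both error terms are summable, so $u_T=O(u_0)$. $\square$

**Proof of Lemma 5:** We show that all relevant points are reachable, and then compare the walk with a difference of two Gaussians.

*Reachability.* Let $i=2Z_t/\gamma_{t-1}$ be the index of the walk in its grid. One stage rounds $s_ti$ to an adjacent integer and adds $\pm2$. Suppose $t$ is large and $|i|\le t^{0.9}$. Then $s_ti$ is rounded to $i$ with positive probability. If also $s_t>1$ and $i>0$, it is rounded to $i+1$ with positive probability as well.

By always stepping towards the origin, the walk can reach $|i|\le3$ at arbitrarily late levels, since $\sum\gamma_t=\infty$. Infinitely many stages have $s_t>1$. Using at most three of them, the walk can give $i+2t$ any residue modulo 4 while $i$ stays bounded. It can then wait near the origin and finish with a straight run of steps. So for all large $t$, every index with $|i|\le t^{0.85}$ has positive probability. Since $V_t/\gamma_{t-1}=O(t^{0.8})$, this covers every $\beta\in G_t$ with $|\beta|\le10V_t$.

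*One stage.* Let $f_t(\beta)=\Pr[Z_t=\beta]/\gamma_{t-1}$, and abbreviate $s=s_t$. For $\beta\in G_{t+1}$,
$$f_{t+1}(\beta)=s\;\mathbf E_{\omega_t}\sum_{\beta'\in G_t}\Big(1-\frac{|y-\beta'|}{\gamma_t/2}\Big)_+f_t(\beta'),\qquad y=\beta-\gamma_t\omega_t .$$
In units of $\gamma_t/2$, let the two neighbours of $y$ in $G_t$ be at distances $d$ and $s-d$, where $d\le s/2$. Since $sy\in G_t$, we have $d\le2|y|(s-1)/\gamma_t$.

The weights of these neighbours are $1-d$ and $(1-s+d)_+$, and their sum is at least $2-s$. The weighted sum of the signed distances has absolute value
$$|d(1-d)-(s-d)(1-s+d)_+|\le s-1,$$
and the weighted sum of their squares is at most $2d$. Normalizing the weights, we obtain
$$f_{t+1}(\beta)\ge s(2-s)\,\mathbf E[f_t(\beta-\gamma_t\omega_t+\zeta)]. \tag{5}$$
Here $s(2-s)=1-O(t^{-2})$, and the displacement $\zeta$ satisfies
$$|\zeta|\le\gamma_t/2,\qquad \mathbf E[\zeta\mid\omega_t]=O(\gamma_t/t),\qquad \mathbf E[\zeta^2\mid\omega_t]=O(\gamma_t(1+|\beta|)/t).$$

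*Comparison.* For $j\in\{0,1\}$, let $\psi^j_t$ be the normal density with mean $V=V_t$ and variance $V+j$. Both densities satisfy $\partial_V\psi=-\psi'+\psi''/2$. For $V\ge1$ and $|\beta|\le12V$, each derivative of $\psi$ is $O(\psi)$. Also $\gamma_t^3+\gamma_tV_t/t=O(t^{-6/5})$. By Taylor's theorem there are $\delta_t=O(t^{-6/5})$ such that, for large $t$ and $|\beta|\le10V_{t+1}$,
$$\big|s(2-s)\,\mathbf E[\psi_t^j(\beta-\gamma_t\omega_t+\zeta)]-\psi^j_{t+1}(\beta)\big|\le\delta_t\,\psi^j_{t+1}(\beta). \tag{6}$$
For $t\ge t_1$ define
$$F_t=\lambda_t\psi_t^0-\mu_t\psi_t^1,\qquad\lambda_t=\prod_{n=t_1}^{t-1}(1-\delta_n),\qquad\mu_t=\frac1{10}\prod_{n=t_1}^{t-1}(1+\delta_n).$$
Choose $t_1$ so large that the preceding statements hold and $\lambda_t\ge0.9$, $\mu_t\le0.2$ for all $t\ge t_1$. We have
$$\frac{\psi_t^1(\beta)}{\psi_t^0(\beta)}=\sqrt{\frac V{V+1}}\exp\frac{(\beta-V)^2}{2V(V+1)}.$$
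For $|\beta|>10V$ this ratio exceeds 10, so $F_t(\beta)<0$. For $\beta\in[-1,2V]$ it is at most $e$, so $F_t(\beta)\ge\psi_t^0(\beta)/3=\Omega(\epsilon_t)$.

By reachability, $f_{t_1}\ge k'F_{t_1}$ on $G_{t_1}$ for some $k'>0$. This inequality passes from $t$ to $t+1$. It is trivial where $F_{t+1}\le0$, and elsewhere it follows from (5) and (6). Hence $f_t=\Omega(\epsilon_t)$ on $G_t\cap[-1,2V_t]$, as required. $\square$

## 5 Freezing nodes after training

In this section the hypotheses are Boolean and every level has advantage $\gamma$. No rounding occurs, and we measure margins in units of $\gamma$, so that they are integers. Fix an integer $b\ge1$ and put
$$p=\frac{1+\gamma}2,\qquad q=\frac{1-\gamma}2,\qquad r=\frac qp,\qquad\kappa=\frac{r^b}{1-r}=\frac{1+\gamma}{2\gamma}\,r^b .$$

Suppose first that the nodes at $\pm b$ are frozen during training. The margin is then absorbed at $\pm b$, so the probability of being wrongly frozen by a given level is the same as in the Markov version. There $r^{X_t}$ is a supermartingale, and the probability is at most $r^b$.

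Now suppose we train without freezing and afterwards stop each example when it first reaches $\pm b$. As the depth grows, the error tends to the probability that $X_t$ reaches $-b$ before $b$. Let $\Phi(\gamma,b)$ be the supremum of this probability over runs.

**Theorem 6** *We have $\Phi(\gamma,b)\le\kappa$, with equality if $\gamma(1+\gamma)^{2b-2}\ge1$. Uniformly as $\gamma b\to\infty$,*
$$\Phi(\gamma,b)=(1-o(1))\min\{1,\kappa\}.$$
*The lower bounds hold even for runs in which, at every node at $\pm b$, the predicted label has conditional probability $1/(1+r^b)$.*

For example, let $\gamma\to0$ and $b=\lceil\ln(1/\gamma)/(4\gamma)\rceil$. Then $r^b\le\sqrt\gamma$ and $\kappa\to\infty$. Each node at which we stop is correct on all but a $\sqrt\gamma$ fraction of the examples that visit it in the full program. Yet stopping there misclassifies a $1-o(1)$ fraction of all examples.

**Proof:** The probability of reaching $-b$ is at most the expected number of steps from $-b+1$ to $-b$. This is a sum of edge probabilities, so we may compute it in the Markov version. There the first such step occurs with probability at most $r^b$, and each further one with conditional probability at most $r$. Hence $\Phi\le\kappa$. For the reference walk the expected number is exactly $\kappa$.

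For the lower bound write $P_t(z)=\Pr[Z_t=z]$. We claim that
$$P_{t+i}(-b+i)\ge(1+\gamma)^iP_t(-b)\qquad(0\le i\le2b-1). \tag{7}$$
Assume $P_t(-b)>0$ and put $j=(t+b)/2\ge b$. The ratio of the two probabilities is $p^i\prod_{n=j-b+1}^{j-b+i}(1+j/n)$. For $i=2b-1$ the factors of the product have geometric mean at least 2, since the factor for $n=j$ is 2 and those for $n=j\pm m$ multiply to $(4j^2-m^2)/(j^2-m^2)\ge4$. The factors decrease with $n$, so the same holds for every smaller $i$. This proves (7).

Fix a depth $T$ and let
$$\theta=\min\Big\{1,\ \Big(\gamma+\frac{b-1}T\Big)(1+\gamma)^{2b-2}\Big\}\ge\gamma .$$
Regard the edge probabilities of the reference walk, up to level $T$, as a unit flow $w$. We route the flow that enters the strip $-b<z<b$ from its two sides as follows, cutting paths off at level $T$:

- All flow entering from $b$ returns to $b$ on the next step.
- A $1-\theta$ fraction of the flow entering from $-b$ returns to $-b$ on the next step.
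- The remaining $\theta$ fraction goes straight up to $b$.

These routes fit inside $w$. By (7), the edge from $(-b+1,t+1)$ down to $-b$ has weight at least $q(1+\gamma)P_t(-b)=(1-\gamma)pP_t(-b)$, and its load is $(1-\theta)pP_t(-b)$. The straight paths are edge-disjoint, and (7) shows that each fits until its last edge.

It remains to check the edge from $(b-1,n)$ up to $b$, for $1\le n<T$. Among paths to $(b-1,n)$, the fraction whose last step is downward is $\frac12-\frac{b-1}{2n}$. So after the first kind of route, the spare capacity of this edge is
$$\frac12\Big(\gamma+\frac{b-1}n\Big)P_n(b-1).$$
For $n=t+2b-1$, inequality (7) shows that this is at least $\theta pP_t(-b)$, the weight of the straight path.

Restrict $w$ to edges with both ends in $[-b,b]$ and subtract these routes. What remains is a unit flow $f\le w$ from the root that never leaves a node at $\pm b$. Decompose it into paths. The difference $w-f$ is a nonnegative flow whose sources are the nodes where these paths stop, in the same amounts. Decompose it too and concatenate. This gives a distribution on paths of length $T$ whose edge probabilities are $w$. Continue each path with independent votes.

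Let an example be a uniformly random label together with an independent path from this distribution, and let its votes be the steps of the path. Every node has advantage exactly $\gamma$ for each label. The claim about conditional probabilities follows from $P_t(-z)=r^zP_t(z)$.

Let $N_T=\sum_{t<T}qP_t(-b+1)$ be the flow of $w$ that leaves the strip downward. The flow that enters the strip from $-b$ is at most $N_T$, and we routed only a $1-\theta$ fraction of it back. So $f$ delivers at least $\theta N_T$ to $-b$, and
$$\Phi(\gamma,b)\ge\theta N_T .$$

If $\gamma(1+\gamma)^{2b-2}\ge1$, then $\theta=1$ for every $T$, and $N_T\to\kappa$. This gives the equality.

Otherwise $\gamma(b-1)<\ln(1/\gamma)$, so $\gamma b\to\infty$ implies $\gamma\to0$ and $\gamma^2b\to0$. Take $\delta=(\gamma b)^{-1/3}$ and $T=\lceil(1+\delta)b/\gamma\rceil$. Since $(1+\gamma)^{2b}r^b=(1-\gamma^2)^b\to1$, we get $\theta\kappa=(1-o(1))\min\{1,\kappa\}$.

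Finally, a reference walk started below $b$ steps from $b-1$ to $b$ an expected $1/(1-r)$ times. Therefore
$$\kappa-N_T=r^b\sum_{t\ge T}pP_t(b-1)\le\kappa\Pr[Z_t<b\text{ for some }t\ge T].$$
By Chebyshev's inequality, $Z_T\ge(1+\delta/2)b$ with probability $1-O(\delta)$. From there the walk returns below $b$ with probability at most $r^{\delta b/2}\le e^{-\delta\gamma b}=o(1)$. So $N_T=(1-o(1))\kappa$. $\square$

## 6 Extensions

### 6.1 AdaBoost

AdaBoost [FS97] uses one Boolean hypothesis $h_t$ per stage. Its margin is $X_t=c(x)\sum_{s<t}\alpha_sh_s(x)$, where $\alpha_t=\frac12\ln\frac{1+\gamma_t}{1-\gamma_t}$. Here $\gamma_t$ is the correlation of $h_t$ with $c$ under the distribution $\mathcal D_t\propto e^{-X_t}\mathcal D$. The standard analysis gives
$$\mathbf E[e^{-X_t}]=\Pi_t:=\prod_{s<t}\sqrt{1-\gamma_s^2}.$$
The weak learner faces only one constraint per stage, so the ceiling argument needs no regularity.

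**Theorem 7** *Let $\gamma_t\in(0,1/2]$ satisfy $V_t\to\infty$, and let $S_T=\sum_{t\ge T}\gamma_t\Pi_t$. Every run of AdaBoost with these advantages has $L_T\le S_T$. Some run has $L_T\ge1-e^{-S_T/12}$ for every $T$. Thus all runs settle if $S_0<\infty$, and otherwise there is a run that misclassifies almost every example infinitely often.*

**Proof:** We have
$$\mathbf E[(e^{-X_{t+1}}-e^{-X_t})_+]=\frac{1-\gamma_t}2(e^{\alpha_t}-1)\Pi_t\le\frac{\gamma_t\Pi_t}2 .$$
So $L_T\le\mathbf E[\sup_{t\ge T}e^{-X_t}]\le\Pi_T+S_T/2$. Since $\Pi_t\to0$ and $\Pi_t-\Pi_{t+1}\le\gamma_t^2\Pi_t$, also $\Pi_T\le S_T/2$. This proves the upper bound.

For the lower bound, use examples as in Theorem 3, now with $\Pr[I_\tau=1]=\gamma_{\tau-1}\Pi_{\tau-1}/12$ for $\tau\ge1$. Let $y_\tau(t)=\sum_{s=t}^{\tau-1}\alpha_s$. Force the vote $-1$ at stage $t$ if some $\tau>t$ has $I_\tau=1$ and $X_t\ge y_\tau(t)-2\alpha_t$.

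We have $e^{2\alpha_t}\le3$, $\gamma_{\tau-1}\le\alpha_{\tau-1}$ and $\Pi_{\tau-1}\le\Pi_t$. So the forced examples have $\mathcal D_t$-weight at most
$$\frac1{\Pi_t}\sum_{\tau>t}\Pr[I_\tau=1]\,e^{2\alpha_t-y_\tau(t)}\le\frac14\sum_{\tau>t}\alpha_{\tau-1}e^{-y_\tau(t)}\le\frac14\int_0^\infty e^{-y}dy=\frac14 .$$
We can therefore use $U_t$ on the other examples to make the weighted error exactly $(1-\gamma_t)/2$.

If $I_\tau=1$, the inequality $X_t<y_\tau(t)$ holds at $t=0$ and is preserved at each stage, so $X_\tau<0$. The bits are independent, so some $\tau>T$ has $I_\tau=1$ with probability at least $1-e^{-S_T/12}$. $\square$

**Remark.** Both boosters have the threshold $a=1$, but their criteria differ at a finer scale. Suppose $\gamma_t^2=1/t+d/(t\ln t)$ for large $t$. Martingale boosting must settle exactly when $d>1$, and AdaBoost exactly when $d>2$.

### 6.2 One extra bit suffices

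One can always obtain convergence by reporting predictions only along a sparse sequence of stages. A small change to the program makes the whole sequence converge.

Let $T_m$ be the first level with $V_t\ge m$, which the booster can recognize as it goes. For $T_m<t\le T_{m+1}$, split each node of level $t$ in two, according to whether the sign of the location (in $\{-,0,+\}$) has been constant on levels $T_m,\dots,t$. Each copy gets its own weak hypothesis, and $\gamma_t$ is the least advantage over all copies. The new bit is determined by the previous node and the new location, so the result is a branching program with at most two nodes per location.

**Theorem 8** *For any advantages with $V_t\to\infty$, every run of the modified booster satisfies $L_T\le7e^{-V_T/5}$.*

**Proof:** An example has $X_t\le0$ for some $t\in[T_m,T_{m+1}]$ exactly when its sign has changed during this period or its margin on level $T_{m+1}$ is nonpositive. This event is determined by the label and the node on level $T_{m+1}$. It therefore has the same probability as in the Markov version, which is at most $e^{-m/5}$ by (2). Summing over $m\ge\lfloor V_T\rfloor$ gives the bound. $\square$
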